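# Exact minimax rates for volatility density estimation by blockwise multiplicative deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the stationary density of a hidden volatility process on $(0,\infty)^d$ from $n$ price increments with step $\Delta$. For a bivariate log-volatility diffusion of smoothness $s\ge2$, the minimax mean integrated squared error is shown to be of exact order
$$\frac{\log T}{T}+\Big(\frac{\sqrt\Delta}{\log n}\Big)^{s},\qquad T=n\Delta,$$
whenever $\Delta\asymp T^{-\alpha}$ for some $\alpha>0$. We obtain the corresponding rate in every dimension. The known bounds for multiplicative deconvolution are only logarithmic on these classes. Our estimator averages the empirical Mellin transform over all sign changes of the returns within a block and then extrapolates in the block length. The lower bound shows that the phase of a fast oscillation of the density cannot be recovered from prices.

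## 1 Introduction

Let $(V_u)_{u\ge0}$ be an unobserved, strictly stationary process on $\mathbb R_+^d=(0,\infty)^d$ with marginal density $f$. The task is to estimate $f$ from $Z_\Delta,\dots,Z_{n\Delta}$, where $\Delta\in(0,1)$ and
$$dZ_{u,l}=\sqrt{V_{u,l}}\,dW_{u,l},\qquad Z_{0,l}=0,\qquad l=1,\dots,d. \tag{1.1}$$
We write $T=n\Delta$.

Van Es, Spreij and van Zanten [17], Comte and Genon-Catalot [5] and van Es and Spreij [16] deconvolve the logarithms of single squared returns. Brenner Miguel [2] uses the Mellin transform, with $d=2$. His Theorem 2.1 and Corollary 2.2 bound the risk at the cut-off $\mathbf k=(k_1,k_2)$ by a multiple of
$$\|f-f_{\mathbf k}\|^2+\Delta k_1^3k_2^3+\frac{e^{\pi(k_1+k_2)}}n+\frac{k_1k_2}{T}, \tag{1.2}$$
and his Theorem 2.3 selects $\mathbf k$ from the data. The exponential term limits (1.2) to $(\log n)^{-2s}$ for densities of smoothness $s$. The second and fourth terms limit it to $n^{-1/2}$, however smooth $f$ is.

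Blocks of returns are a standard tool in high-frequency statistics. Li, Todorov and Tauchen [10] use them to obtain polynomial rates for occupation times and occupation densities on a fixed interval. The papers [3, 4] treat the distribution function and the copula over a long span. When a diffusion is observed directly and continuously, its invariant density can be estimated faster than an i.i.d. density; see [1, 6, 7, 13].

The work closest in method is that of Maillet and Szymanski [11], on a diffusion observed with additive noise. They use Richardson extrapolation to reduce the bias of averaging over a time $\delta$ to order $\delta^{s/2}$. At $\delta\asymp\sqrt\Delta$ this corresponds to a squared error $\Delta^{s/2}$. Extrapolation for diffusions goes back to [14], and [9] applies it to volatility functionals.

We determine the minimax rate in model (1.1), including its logarithmic factors. There are three ingredients.

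- A block statistic is exactly unbiased for imaginary powers of the integrated volatility and avoids the exponential term in (1.2).
- Extrapolation of an order growing like $\log n$ gains a factor $(\log n)^{-s}$ over $\Delta^{s/2}$, although the coefficients have only finite smoothness.
- A lower bound matches this gain. We know of no earlier lower bound of this kind in $\Delta$.

We also extend (1.2), under the assumptions of [2] alone, to a bound that gives polynomial rates.

Section 2 contains the estimators and the main results, and Section 3 revisits examples from [2]. Section 4 states the results on blocks behind the upper bound. All proofs are in the Appendix.

**Stochastic volatility model.** With all operations taken componentwise, put
$$X_u=\log V_u,\qquad A[u,v]=\log\Big(\frac1{v-u}\int_u^vV_w\,dw\Big),\qquad D_i=\frac{Z_{i\Delta}-Z_{(i-1)\Delta}}{\sqrt\Delta}.$$
Let $p$ be the density of $X_0$. Under (A0) below and given $V$, the $D_{i,l}$ are independent centred Gaussian variables with variances $\exp A_l[(i-1)\Delta,i\Delta]$.

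**Assumptions on the volatility process.** The assumptions of [2], in dimension $d$, are the following.

- **(A0)** $W$ is a standard Brownian motion independent of $V$.
- **(A1)** $V$ is a stationary, ergodic, time-homogeneous Markov process with continuous paths and marginal density $f$.
- **(A2)** $\mathfrak b:=\int_0^\infty\beta(u)\,du<\infty$, where $\beta(u)=\mathrm{TV}(\mathbb P^{(V_0,V_u)},\mathbb P^{V_0}\otimes\mathbb P^{V_u})$.
- **(A3)** $\mathbb E|A[0,\delta]-X_0|_1\le\mathfrak c\sqrt\delta$ for all $\delta\in(0,1)$.

**Proposition 1.1.** *Under (A1) and (A3), $\mathbb E|X_u-X_0|_1\le10\,\mathfrak c\sqrt u$ for $0\le u<1/2$.*

The minimax results concern diffusions. For $s>0$, let $C^s$ be the space of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$. Put $C^0=L^\infty$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For $s\ge2$ and $L\ge1$, let $\Theta(s,L)$ be the class of models satisfying (A0) and the following conditions.

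- **(B1)** $X$ is a stationary solution of $dX_u=b(X_u)\,du+\sigma(X_u)\,dB_u$, where $B$ is a $d$-dimensional Brownian motion and $\|\sigma\|_{C^s}+|b(0)|+\|\nabla b\|_{C^{s-2}}\le L$.
- **(B2)** $\|\omega p\|_{C^s}\le L$, where $\omega(x)=e^{\langle x\rangle/L}$.
- **(B3)** $\mathfrak b\le L$, and the transition density of $X$ at time $u\in(0,1]$ is bounded by $Lu^{-d/2}$.

Both coefficients are unknown, and $X$ need not be reversible. Conditions of type (B3) are customary in invariant density estimation; see [7]. In statements about this class, $C$ and $c$ denote positive constants depending only on $(s,L,d)$, unless stated otherwise.

## 2 Stochastic volatility density estimation

**Notation and the Mellin transform.** For $t\in\mathbb R^d$ let $\mathcal Fg(t)=\int e^{\mathrm it\cdot x}g(x)\,dx$. The Mellin transform of $f$ is $\mathcal M[f](t)=\mathbb E\prod_lV_{0,l}^{\mathrm it_l}=\mathcal Fp(t)$. We use the norm of [2], for which
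$$\|f\|^2:=\int_{\mathbb R_+^d}|f(x)|^2x_1\cdots x_d\,dx=\|p\|_{L^2}^2=(2\pi)^{-d}\|\mathcal M[f]\|_{L^2}^2. \tag{2.1}$$
For $\mathbf k\in\mathbb R_+^d$ put $Q_{\mathbf k}=\prod_l[-k_l,k_l]$ and
$$\mathcal I_{\mathbf k}[H](x)=(2\pi)^{-d}\int_{Q_{\mathbf k}}\prod_lx_l^{-1-\mathrm it_l}\,H(t)\,dt,\qquad f_{\mathbf k}=\mathcal I_{\mathbf k}[\mathcal M[f]].$$
A scalar index $k$ stands for $(k,\dots,k)$, and $\|\cdot\|_k$ is the norm of $L^2(Q_k)$. For a standard Gaussian variable $N$ and $t\in\mathbb R$,
$$\mu(t):=\mathbb E|N|^{2\mathrm it}=2^{\mathrm it}\,\Gamma(\tfrac12+\mathrm it)/\sqrt\pi,\qquad|\mu(t)|^{-2}=\cosh(\pi t).$$

**Estimation strategy.** For $y\in\mathbb R^m$ and $t\in\mathbb R$ define
$$\widetilde S_m(y,t)=\frac{\prod_{i=1}^m|y_i|^{2\mathrm it/m}}{\mu(t/m)^m},\qquad S_m(y,t)=\frac1{2^m\mu(t)}\sum_{e\in\{-1,1\}^m}\Big|\frac{e\cdot y}{\sqrt m}\Big|^{2\mathrm it}.$$
For $m\le n$ and $t\in\mathbb R^d$ let
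$$\widehat{\mathcal M}_m(t)=\frac1{\lfloor n/m\rfloor}\sum_{j=1}^{\lfloor n/m\rfloor}\prod_{l=1}^dS_m\big((D_{i,l})_{(j-1)m<i\le jm},\,t_l\big).$$
Define $\widetilde{\mathcal M}_m$ in the same way from $\widetilde S_m$. For $m=1$ both give the estimator of [2]. The statistic $\widetilde{\mathcal M}_m$ is a multipower variation with imaginary powers, and it needs no diffusion structure.

**Proposition 2.1.** *Assume (A0)–(A3) and $\|f\|<\infty$. Let $m\le n$ and $(m-1)\Delta<1/2$. Then, for all $\mathbf k\in\mathbb R_+^d$,*
$$\mathbb E\|\mathcal I_{\mathbf k}[\widetilde{\mathcal M}_m]-f\|^2\le\|f-f_{\mathbf k}\|^2+\int_{Q_{\mathbf k}}\Big\{121\,\mathfrak c^2m\Delta|t|_\infty^2+\frac{12m}n\prod_l\cosh^m\Big(\frac{\pi t_l}m\Big)+\frac{8\mathfrak b}T\Big\}\frac{dt}{(2\pi)^d}.$$

For $m=1$ and $k_1,k_2\ge1$ this contains (1.2). Since $\cosh^m(\pi t/m)\le e^{\pi^2t^2/(2m)}$, the choice $m=\lceil k^2\rceil$ removes the exponential term. If $\|f-f_k\|^2\lesssim k^{-2s}$, the risk is then at most of order $k^{-2s}+\Delta k^{d+4}+k^d/T$. Optimising $k$ gives
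$$\Delta^{2s/(2s+d+4)}+T^{-2s/(2s+d)}. \tag{2.2}$$

For diffusions both terms can be improved. For an integer $r\ge2$, the Lagrange weights for extrapolation from the nodes $r,\dots,2r-1$ to zero are
$$w_j=\prod_{r\le i<2r,\ i\ne j}\frac i{i-j},\qquad r\le j<2r.$$
Since $|w_j|=\frac rj\binom{2r-1}r\binom{r-1}{j-r}$, they satisfy
$$\sum_jw_j=1,\qquad\sum_jw_jj^q=0\quad(1\le q<r),\qquad\sum_j|w_j|\le8^r. \tag{2.3}$$
Our main estimator is
$$\widehat f_{k,r}=\mathcal I_k\Big[\sum_{j=r}^{2r-1}w_j\widehat{\mathcal M}_{jm}\Big],\qquad m=\lceil k^2/r^2\rceil,$$
for $k\ge r$. We set $\widehat f_{k,r}=0$ for $k<r$. The rates involve
$$v_d(k)=\begin{cases}1,&d=1,\\ \log k,&d=2,\\ k^{d-2},&d\ge3,\end{cases}\qquad\varrho(T)=\begin{cases}1/T,&d=1,\\ (\log T)/T,&d=2,\\ T^{-2s/(2s+d-2)},&d\ge3.\end{cases}$$

**Theorem 2.2 (Upper bound of the risk).** *There are constants $C,C_0\ge2$, depending only on $(s,L,d)$, with the following property. If $T\ge2$, $k\ge r\ge s(s+d)$ and $\kappa:=4k^4\Delta/r^2\le1$, then*
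$$\sup_{\Theta(s,L)}\mathbb E\|\widehat f_{k,r}-f\|^2\le Ck^{-2s}\Big(1+(C_0\kappa)^{2r}+\frac{C_0^r}k\Big)+C\,C_0^r\,\frac{v_d(k)}T.$$

For fixed $r$, frequencies up to $\Delta^{-1/4}$ can thus be used at no cost in the rate. A growing order $r$ extends this range by a factor of order $\sqrt r$, at the price $C_0^r$.

**Choice of $k$ and $r$.** Put
$$\alpha_*=\frac4{2s+(d-2)_+}.$$
Let $k_T=T^{1/4}$ for $d\le2$ and $k_T=T^{1/(2s+d-2)}$ for $d\ge3$.

**Corollary 2.3.** *Let $T\ge2$.*

*(i) For fixed $r\ge s(s+d)$ and $k=\min(\Delta^{-1/4},k_T)$,*
$$\sup_{\Theta(s,L)}\mathbb E\|\widehat f_{k,r}-f\|^2\le C_r\big(\varrho(T)+\Delta^{s/2}\big).$$

*(ii) Let $0<\alpha<\alpha_*$. Take $r=\lceil c_\alpha\log(1/\Delta)\rceil$ with $c_\alpha>0$ small enough, and $k=(r^2/(4C_0\Delta))^{1/4}$. For all sufficiently small $\Delta$ with $\Delta\ge T^{-\alpha}$,*
$$\sup_{\Theta(s,L)}\mathbb E\|\widehat f_{k,r}-f\|^2\le C_\alpha\Big(\frac{\sqrt\Delta}{\log(1/\Delta)}\Big)^s.$$

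For $d\le2$, the cut-off in (i) depends only on $n$ and $\Delta$. One estimator therefore satisfies (i) for every $L$ and every $s\ge2$ with $s(s+d)\le r$, without model selection.

**Optimality.** Let $\mathcal R_{n,\Delta}=\inf_{\widehat f}\sup_{\Theta(s,L)}\mathbb E\|\widehat f-f\|^2$, where the infimum runs over all estimators based on $Z_\Delta,\dots,Z_{n\Delta}$.

**Theorem 2.4 (Lower bound of the risk).** *There are $L_0,\Delta_0,c>0$, depending only on $(s,d)$, such that for $L\ge L_0$, $\Delta\le\Delta_0$ and $T\ge2$,*
$$\mathcal R_{n,\Delta}\ge c\,\varrho(T)+c\Big(\frac{\sqrt\Delta\,\log(1/\Delta)}{\log^2n}\Big)^s.$$
*The bound $c\,\varrho(T)$ holds even if $(V_u)_{u\le T}$ is observed.*

If $\Delta\asymp T^{-\alpha}$, then $\log(1/\Delta)\asymp\log n$, and the bounds match.

**Theorem 2.5 (Minimax rate).** *Let $d\ge1$, $s\ge2$, $L\ge L_0$ and $\alpha>0$. As $T\to\infty$ with $\Delta\asymp T^{-\alpha}$,*
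$$\mathcal R_{n,\Delta}\asymp\varrho(T)+\Big(\frac{\sqrt\Delta}{\log n}\Big)^s.$$
*In particular, prices give the same rate as continuous observation of the volatility if and only if $\alpha\ge\alpha_*$.*

**Remark 2.6.** For arbitrary $T\ge2$ and $\Delta\le\Delta_0$, our bounds differ by a factor of at most $C\log^{2s}n$. The tuning in Corollary 2.3(ii) depends on $(s,L,\alpha)$. We do not claim that (2.2) is optimal under (A0)–(A3) alone. We also do not address the efficient computation of $S_m$, which is a sum of $2^m$ terms.

## 3 Examples of volatility processes

Both examples come from Section 3.1 of [2], so $d=2$.

**Exponential of an Ornstein–Uhlenbeck process.** Here $b$ is linear and stable, and $\sigma$ is constant and invertible. The stationary and transition densities are Gaussian, and $\beta$ decays exponentially. Hence, for every $s\ge2$, the model lies in $\Theta(s,L)$ for some $L$.

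If $\Delta\le T^{-\alpha}$ for some $\alpha>0$, Corollary 2.3(i) with $s\ge2/\alpha$ gives the risk $O((\log T)/T)$. A suitable step therefore yields $O(n^{-1+\eta})$ for any given $\eta>0$.

In comparison, the remainder $\Delta\log^6n+(\log^2n)/T$ in Theorem 2.3 of [2] is at least $n^{-1/2}\log^4n$. The denominator $n$ in the second display of that theorem should read $\sqrt n$, as in the comment closing Section 3.1 there.

**Exponential of a Cox–Ingersoll–Ross process.** The coordinates of $X$ are independent, with Gamma marginals of shapes $\rho_1,\rho_2\in\mathbb N$. Put $\rho=\min(\rho_1,\rho_2)$. By [2], (A0)–(A3) hold and $\|f-f_k\|^2\lesssim k^{-(2\rho-1)}$. The rate obtained there is $(\log n)^{-(2\rho-1)}$. Balancing $\Delta$ in (2.2) gives $n^{-(2\rho-1)/(4\rho+6)}$.

## 4 Multiplicative measurement errors in blocks

The increments in a block have unequal variances. Their sum of squares is therefore not the integrated volatility times an error of known law. However, the square of every signed sum of the increments does have this form. Averaging over the signs is a Rao–Blackwellisation, and its effect can be computed exactly.

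**Lemma 4.1.** *Let $y_i\sim N(0,v_i)$, $i\le m$, be independent, with $v_i>0$. Put $\bar v=m^{-1}\sum_iv_i$ and $\lambda_i=v_i/(m\bar v)$. Then $\mathbb ES_m(y,t)=\bar v^{\,\mathrm it}$ and*
$$\mathbb E|S_m(y,t)|^2=2^{-m}\sum_{e\in\{-1,1\}^m}\cosh\big(2t\arcsin(e\cdot\lambda)\big)\le\min\big\{e^{\pi|t|},\,e^{\pi^2t^2|\lambda|^2/2}\big\}.$$

It follows that
$$\mathbb E\widehat{\mathcal M}_m(t)=\phi_{m\Delta}(t),\qquad\phi_\delta(t):=\mathbb Ee^{\mathrm it\cdot A[0,\delta]}.$$

**Proposition 4.2 (Variance).** *There is $k_0=k_0(s,L,d)$ such that the following holds on $\Theta(s,L)$. If $T\ge2$, $r\ge2$, $k\ge\max(r,k_0)$, $M\ge k^2/r$ and $M\Delta\le r/k^2$, then*
$$\int_{Q_k}\operatorname{Var}\widehat{\mathcal M}_M(t)\,dt\le C^r\,\frac{v_d(k)}T.$$

**Proposition 4.3 (Extrapolation).** *Assume (B1) and (B2). Let $k\ge r\ge s(s+d)$, $\kappa\in(0,1]$ and $0<(2r-1)\delta\le\kappa r/k^2$. Then*
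$$\Big\|\sum_jw_j\phi_{j\delta}-\mathcal Fp\Big\|_k\le k^{-s}\big\{(C\kappa)^r+C^rk^{-1/2}\big\}.$$

The constant $C$ does not depend on $r$. This is what allows the order of extrapolation to exceed the smoothness by an unbounded amount.

## 5 Appendix

### 5.1 Useful inequalities

Fix $K\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_h=h^{-d}K(\cdot/h)$.

**Lemma 5.1.** *Let $s'\in\{s-1,s\}$ and $\|\omega g\|_{C^{s'}}\le1$. Then $\|\mathbb 1_{|t|>R}\,\mathcal Fg\|_{L^2}\le CR^{-s'}$ for all $R>0$. Moreover, $\|t^\gamma\mathcal Fg\|_k\le Ck^{|\gamma|-s'}$ for every multi-index $\gamma$ with $|\gamma|\ge s'+1$.*

*Proof.* Taylor's formula gives $|g-K_h*g|\le Ch^{s'}/\omega$ for $h\le1$. Also $|1-\mathcal FK(ht)|\ge1/2$ for $|t|\ge C/h$. Plancherel's identity with $h=C/R$ proves the first claim for $R\ge C$. For smaller $R$, use $\|g\|_{L^2}\le C$. The second claim follows by summing over the shells $2^{-j-1}k<|t|_\infty\le2^{-j}k$, $j\ge0$. ∎

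**Lemma 5.2.** *Let $Y(x)\in\mathbb C$ and $U(x)\in\mathbb R^d$ be measurable random fields such that $g(x)=\mathbb E[|Y(x)|(1+k|U(x)|)^d]$ lies in $L^1\cap L^2$. Then*
$$\Big\|\int e^{\mathrm it\cdot x}\,\mathbb E\big[Y(x)e^{\mathrm it\cdot U(x)}\big]\,dx\Big\|_k\le C\|g\|_{L^2}.$$

*Proof.* Put $a(x,\zeta)=\mathbb E[Y(x)e^{\mathrm ik\zeta\cdot U(x)}]$. The integral equals $\mathcal F[a(\cdot,\zeta)](t)$ at $\zeta=t/k\in Q_1$. Apply the one-dimensional Sobolev inequality in each coordinate of $\zeta$. The squared modulus of the integral is then at most
$$C\sum_{\gamma\in\{0,1\}^d}\int_{Q_1}\big|\mathcal F[\partial_\zeta^\gamma a(\cdot,\zeta)](t)\big|^2\,d\zeta.$$
Integrate over $t\in\mathbb R^d$, and use Plancherel's identity and $|\partial_\zeta^\gamma a|\le g$. ∎

We also use a standard fact on stationary Markov processes. The function $\beta(u)$ is nonincreasing, and it equals the mixing coefficient between the whole past and the whole future at distance $u$.

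### 5.2 Proof for Section 1

*Proof of Proposition 1.1.* Concavity of the logarithm gives $A[u,2u]\le2A[0,2u]-A[0,u]$. Hence, componentwise,
$$(X_u-X_0)_+\le|X_u-A[u,2u]|+2|A[0,2u]-X_0|+|A[0,u]-X_0|.$$
By (A3), the expectations on the right, summed over the coordinates, are at most $(2+2\sqrt2)\mathfrak c\sqrt u$.

Now clip a coordinate of $X$ to $[-R,R]$. By stationarity the clipped increment has mean zero, and its positive part is at most that of the original increment. Fatou's lemma gives $\mathbb E(X_{u,l}-X_{0,l})_-\le\mathbb E(X_{u,l}-X_{0,l})_+$. The claim follows. ∎

### 5.3 Proofs for Section 2

By (2.1), any square-integrable random function $H$ satisfies
$$\mathbb E\|\mathcal I_{\mathbf k}[H]-f\|^2=\|f-f_{\mathbf k}\|^2+(2\pi)^{-d}\int_{Q_{\mathbf k}}\big(|\mathbb EH-\mathcal Fp|^2+\operatorname{Var}H\big)\,dt. \tag{5.1}$$

*Proof of Proposition 2.1.* Let $N=\lfloor n/m\rfloor\ge n/(2m)$. Let $\widetilde A_j$ be the mean of $A[(i-1)\Delta,i\Delta]$ over the indices $i$ in block $j$.

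Given $V$, the summands of $\widetilde{\mathcal M}_m(t)$ are independent. They have means $e^{\mathrm it\cdot\widetilde A_j}$ and squared modulus $\prod_l\cosh^m(\pi t_l/m)\ge1$. The conditional variance is at most $1/N$ times this product.

By (A3) and Proposition 1.1, $\mathbb E|\widetilde A_1-X_0|_1\le11\,\mathfrak c\sqrt{m\Delta}$. This bounds the bias. Finally,
$$\operatorname{Var}\Big(\frac1N\sum_je^{\mathrm it\cdot\widetilde A_j}\Big)\le\frac1N\Big(1+4\sum_{q\ge0}\beta(qm\Delta)\Big)\le\frac{10m}n+\frac{8\mathfrak b}T.$$
Insert these bounds in (5.1). ∎

*Proof of Theorem 2.2.* Since $k\ge r$, we have $m\le2k^2/r^2$. Thus, for $r\le j<2r$,
$$jm\ge k^2/r,\qquad jm\Delta\le4k^2\Delta/r=\kappa r/k^2\le1.$$
In particular, $jm\le n$. If $k<k_0$, the bound $|S_M(y,t)|\le|\mu(t)|^{-1}$ shows that the risk is bounded by a constant, which suffices.

If $k\ge k_0$, use (5.1). Lemma 5.1 gives $\|f-f_k\|^2\le Ck^{-2s}$. Proposition 4.3 with $\delta=m\Delta$ bounds the remaining bias. By (2.3) and Proposition 4.2, the integrated variance is at most $64^rC^rv_d(k)/T$. ∎

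*Proof of Corollary 2.3.* In (i) we have $\kappa\le1$, so the risk is at most $C_r(k^{-2s}+v_d(k)/T)$ if $k\ge r$. If $k<r$, the risk is $\|f\|^2\le C_rk^{-2s}$. Both bounds are of the stated order.

In (ii) we have $C_0\kappa=1$, and $k\ge r\ge s(s+d)$ for small $\Delta$. Furthermore,
$$C_0^r\le C_0\Delta^{-c_\alpha\log C_0},\qquad k^{2s}v_d(k)=\Delta^{-1/\alpha_*+o(1)},\qquad T\ge\Delta^{-1/\alpha}.$$
Choose $c_\alpha$ with $c_\alpha\log C_0<\min(1/4,\,1/\alpha-1/\alpha_*)$. Then every term in Theorem 2.2 is $O(k^{-2s})$, and $k^{-2s}=(4C_0\Delta)^{s/2}r^{-s}$. ∎

*Proof of Theorem 2.4.* By (2.1), we may consider the estimation of $p$ in $L^2$. It suffices to prove each term of the bound separately. Both constructions perturb the stationary Ornstein–Uhlenbeck process $d\xi_u=-\xi_u\,du+\sqrt2\,dB_u$. Its marginal density is the standard Gaussian density $\varphi$. We use Assouad's lemma and the two-point method [15, Chapter 2].

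**Part I: the term $\varrho(T)$.** Take a compactly supported orthonormal wavelet $\psi\in C^{s+1}(\mathbb R^d)$. Put $\psi_{jl}=2^{jd/2}\psi(2^j\cdot-l)$ for $l\in\{0,\dots,2^j-1\}^d$. Let $J\ge0$ be maximal with $2^J\le T^{1/(2s+d-2)}$. For signs $\theta=(\theta_{jl})$, set
$$p_\theta=\varphi+c_1T^{-1/2}\sum_{j=0}^J\sum_l2^{-j}\theta_{jl}\psi_{jl},\qquad b=\nabla\log p_\theta,\qquad\sigma=\sqrt2\,I.$$
The perturbation has integral zero and is supported in a fixed cube. Its $C^s$ norm is at most $Cc_1T^{-1/2}2^{J(s+d/2-1)}\le Cc_1$. For small $c_1$, the ratio $g=p_\theta/\varphi$ lies in $[1/2,2]$, and (B1) and (B2) hold uniformly in $\theta$ and $T$.

To check (B3), let $\mathcal L$ be the generator of $\xi$. The perturbed generator is $g^{-1/2}(\mathcal L-q)g^{1/2}$, where $q=g^{-1/2}\mathcal L(g^{1/2})$ is uniformly bounded. By the Feynman–Kac formula, the transition densities at times $u\le1$ are at most a constant times those of $\xi$. This gives the bound $Cu^{-d/2}$. It also bounds the Hilbert–Schmidt norm of the time-one transition operator on $L^2(p_\theta)$.

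Since $1/2\le g\le2$, the Gaussian Poincaré inequality gives a uniform spectral gap. The Hilbert–Schmidt norm of the centred transition operator, which dominates $\beta(u)$, is therefore at most $Ce^{-cu}$ for $u\ge1$.

Suppose $\theta$ and $\theta'$ differ in one sign. By Girsanov's theorem, the Kullback–Leibler divergence between the stationary path laws on $[0,T]$ is
$$\int p_\theta\log\frac{p_\theta}{p_{\theta'}}+\frac T4\int\Big|\nabla\log\frac{p_\theta}{p_{\theta'}}\Big|^2p_\theta\le CT\|p_\theta-p_{\theta'}\|_{H^1}^2\le Cc_1^2.$$
For small $c_1$, Assouad's lemma gives the lower bound $cT^{-1}\sum_{j\le J}2^{j(d-2)}\asymp\varrho(T)$ when the path is observed. The prices are a randomisation of the path, so the bound holds for them too.

**Part II: the term in $\Delta$.**

*Step 1: the hypotheses.* Put
$$m=\lceil\Delta^{-1/2}\rceil,\qquad\tau=m\Delta,\qquad v^2=\frac{\log(1/\Delta)}{48m},\qquad h=\frac v{6\log n},\qquad a=h^{s+1}.$$
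Recall that $n\ge1/\Delta$ and $s\ge2$. For small $\Delta_0$ we therefore have
$$h\le\Delta^{1/4},\qquad2a\le v\le\tfrac12,\qquad ma\le2\Delta^{1/4},\qquad1/m\le\tau\le1.$$
Now let $\xi$ be one-dimensional. For $\theta\in\mathbb R$, define
$$\psi_\theta(x)=x+ae^{-x^2}\sin(x/h+\theta),\qquad X_{u,1}=\psi_\theta(\xi_u).$$
The other coordinates of $X$ are independent copies of $\xi$. They carry no information on $\theta$, and we omit them from the notation.

The functions $\langle x\rangle(\psi_\theta(x)-x)$ are bounded in $C^{s+1}$, uniformly in $h$ and $\theta$. Also $1/2\le\psi_\theta'\le3/2$. By Itô's formula and a change of variables, the first coordinate has
$$\sigma=\sqrt2\,\psi_\theta'\circ\psi_\theta^{-1},\qquad b=(\psi_\theta''-x\psi_\theta')\circ\psi_\theta^{-1},\qquad p_\theta=(\varphi/\psi_\theta')\circ\psi_\theta^{-1}.$$
So (B1) and (B2) hold for $L\ge L_0$, and (B3) is inherited from $\xi$. Uniformly on $[-1,1]$,
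$$p_\theta(x)=\varphi(x)\big\{1-h^se^{-x^2}\cos(x/h+\theta)\big\}+O(h^{s+1}).$$
Hence $\|p_0-p_\pi\|_{L^2}^2\ge ch^{2s}$, which is the required order. It remains to show that the laws of the data under $\theta=0$ and $\theta=\pi$ are at $L^1$ distance at most $1/2$.

*Step 2: the likelihood.* The signs of the increments are independent of everything else. It therefore suffices to consider $y_i=\log D_{i,1}^2$. Let $\gamma(y)=(2\pi)^{-1/2}\exp(y/2-e^y/2)$ be the density of $\log\chi_1^2$. For a path $w$, put
$$\Lambda_i(w)=\log\Big(\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}e^{w_u}\,du\Big),\qquad K_j(w)=\prod_{(j-1)m<i\le jm}\gamma\big(y_i-\Lambda_i(w)\big).$$
Thus $K_j$ is the conditional likelihood of block $j$, which occupies the time interval $[(j-1)\tau,j\tau]$.

Complete the sample to $N=\lceil n/m\rceil$ blocks. Start $\xi$ at time $-\tau$, and add blocks $0$ and $N+1$ generated from the unperturbed path $\xi$. Adding observations can only increase the $L^1$ distance. With $R_j^\theta=K_j(\psi_\theta\circ\xi)-K_j(\xi)$, the enlarged sample has density
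$$q_\theta(y)=\mathbb E\Big[K_0(\xi)\prod_{j=1}^N\big(K_j(\xi)+R_j^\theta\big)\,K_{N+1}(\xi)\Big].$$

*Step 3: changing the phase run by run.* Expand the product. As in a one-dimensional cluster expansion, group the factors $R_j^\theta$ of each term into maximal runs of consecutive indices. Change the phase from $0$ to $\pi$ one run at a time, from left to right. Collecting the terms in which the run being changed is $\{j,\dots,l\}$ gives
$$q_\pi-q_0=\sum_{1\le j\le l\le N}\big(\Phi_{jl}(\pi)-\Phi_{jl}(0)\big),\qquad\Phi_{jl}(\theta)=\mathbb E\big[P_{jl}\,K_{j-1}(\xi)\,R_j^\theta\cdots R_l^\theta\,K_{l+1}(\xi)\big]. \tag{5.2}$$
Here $P_{jl}$ is the product of the conditional likelihoods of the blocks outside $\{j-1,\dots,l+1\}$. Those on the left have phase $\pi$ and those on the right have phase $0$, except that blocks $0$ and $N+1$ are unperturbed. So $P_{jl}$ does not depend on $\theta$, and it is a probability density in its own $y$-variables. It involves $\xi$ only outside the interval $((j-2)\tau,(l+1)\tau)$.

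*Step 4: replacing the phase by a shift.* Fix $j\le l$ and put $\lambda=l-j+1$. Let $\rho$ be the continuous function that equals $1$ on blocks $j,\dots,l$, is linear on blocks $j-1$ and $l+1$, and vanishes elsewhere. Put
$$G=2^{-1/2}\int(\rho'+\rho)\,dB,\qquad\nu=\operatorname{Var}G\le2/\tau+(\lambda+2)\tau\le5\lambda m.$$
For real $z$ and integrable functionals $F$, the Cameron–Martin formula reads
$$\mathbb EF(\xi)=\mathbb E\big[F(\xi+z\rho)\,e^{-zG-z^2\nu/2}\big].$$
The choice $z=-h\theta$ cancels the phase inside the sine on the whole run. Therefore $\Phi_{jl}(\theta)=\Psi(-h\theta)$ for all real $\theta$, where
$$\Psi(z)=\mathbb E\Big[e^{-zG-z^2\nu/2}\,P_{jl}\,K_{j-1}(\xi+z\rho)\,K_{l+1}(\xi+z\rho)\prod_{i=j}^l\big\{K_i(\xi+z+\eta^z)-K_i(\xi+z)\big\}\Big]$$
and $\eta^z=ae^{-(\xi+z)^2}\sin(\xi/h)$. The variable $z$ no longer appears in the oscillating factor.

*Step 5: analytic continuation.* Let $w$ be a complex path with $|\operatorname{Im}w|\le v'\le1$. The average of $e^w$ lies in the sector $|\arg|\le v'$. Its modulus is at least $\cos v'$ times the average of $|e^w|$. So $\Lambda_i$ extends holomorphically to such paths, is $2$-Lipschitz on them in the supremum norm, and satisfies $|\operatorname{Im}\Lambda_i(w)|\le v'$. For $|\operatorname{Im}\zeta|\le v'$, direct integration gives
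$$\int|\gamma(y-\zeta)|\,dy=(\cos\operatorname{Im}\zeta)^{-1/2}\le e^{v'^2/2},\qquad\int|\gamma'(y-\zeta)|\,dy\le C.$$

Now let $|\operatorname{Im}z|\le v$. Then $|\eta^z|\le2a\le v$. For every path $\xi$, each of the factors $K_{j-1}$ and $K_{l+1}$ in $\Psi$ has $L^1(dy)$ norm at most $e^{mv^2/2}$. Telescoping over the $m$ observations of a block shows that each difference in braces has norm at most $Cma\,e^{2mv^2}$. Finally, $\mathbb E|e^{-zG-z^2\nu/2}|=e^{(\operatorname{Im}z)^2\nu/2}$. The factors involve disjoint sets of $y$-variables, so for small $\Delta_0$,
$$\|\Psi(z)\|_{L^1}\le\big(Cma\,e^{6mv^2}\big)^\lambda\le(2C\Delta^{1/8})^\lambda\le1.$$

These estimates bound the integral of the modulus of the integrand, which is holomorphic in $z$. By the theorems of Fubini and Morera, for any measurable $g$ with $|g|\le1$, the function $\theta\mapsto\int g\,\Phi_{jl}(\theta)\,dy$ extends holomorphically to $|\operatorname{Im}\theta|<v/h=6\log n$. It is bounded by $1$ there, and it is $2\pi$-periodic. Its $q$-th Fourier coefficient therefore has modulus at most $n^{-6|q|}$.

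Thus $\|\Phi_{jl}(\pi)-\Phi_{jl}(0)\|_{L^1}\le8n^{-6}$. By (5.2), $\|q_\pi-q_0\|_{L^1}\le8n^{-4}\le1/2$. ∎

*Proof of Theorem 2.5.* The lower bound is Theorem 2.4. If $\alpha\ge\alpha_*$, then $\Delta^{s/2}\lesssim\varrho(T)$, and Corollary 2.3(i) gives the upper bound. If $\alpha<\alpha_*$, apply Corollary 2.3(ii) with an exponent between $\alpha$ and $\alpha_*$. In this case the term in $\Delta$ exceeds $\varrho(T)$ by a power of $T$. ∎

### 5.4 Proofs for Section 4

*Proof of Lemma 4.1.* Each $e\cdot y/\sqrt m$ has law $N(0,\bar v)$, which gives the mean. For standard Gaussian variables $N_1,N_2$ with correlation $\rho$, we claim that
$$\mathbb E|N_1|^{2\mathrm it}|N_2|^{-2\mathrm it}=|\mu(t)|^2\cosh(2t\arcsin\rho). \tag{5.3}$$
This is a version for imaginary exponents of the classical formula for Gaussian absolute moments [12]. We include a proof.

Let $c_j=\mathbb E|N|^{2\mathrm it}\mathrm{He}_j(N)$, where $\mathrm{He}_j$ are the Hermite polynomials. The odd coefficients vanish. Expanding the likelihood ratio of $N(0,1+x)$ to $N(0,1)$ gives, for $|x|<1$,
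$$\mu(t)(1+x)^{\mathrm it}=\sum_j\frac{c_{2j}\,x^j}{2^jj!}.$$
Thus $|c_{2j}|^2=|\mu(t)|^2\prod_{q=0}^{j-1}(4t^2+4q^2)$. By Mehler's formula, the left side of (5.3) equals $\sum_j|c_{2j}|^2\rho^{2j}/(2j)!$. Both sides therefore solve $(1-\rho^2)g''-\rho g'=4t^2g$, with the same initial values at $0$. This proves (5.3), the endpoints following by continuity.

The signed sums for $e$ and $e'$ have correlation $\sum_ie_ie_i'\lambda_i$. This gives the identity in the lemma. The inequality follows from $|\arcsin x|\le\pi|x|/2$ and
$$2^{-m}\sum_e\cosh(\pi t\,e\cdot\lambda)=\prod_i\cosh(\pi t\lambda_i).\qquad∎$$

*Proof of Proposition 4.2.* Put $\delta=M\Delta\le r/k^2\le1/k$ and $N=\lfloor n/M\rfloor\ge T/(2\delta)$. Write $A_j=A[(j-1)\delta,j\delta]$. We split the variance by conditioning on $V$.

*Step 1: the conditional variance.* Let $E=\{\sup_{u\le\delta}|X_u-X_0|\le1\}$. If $|X_0|\le c/\delta$ and $k_0$ is large, the drift contributes at most $1/2$ up to time $\delta$ before $X$ leaves the unit ball around $X_0$. The exponential martingale inequality and (B2) then give
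$$\mathbb P(E^c)\le Ce^{-c/\delta}\le Ce^{-ck^2/r}.$$
On $E$, the weights in Lemma 4.1 satisfy $|\lambda|^2\le e^2/M\le e^2r/k^2$. For $t\in Q_k$, the second moment of one summand of $\widehat{\mathcal M}_M(t)$ is therefore at most
$$e^{Cr}+Ce^{\pi dk-ck^2/r}\le C^r.$$
The last step uses $\pi dk\le ck^2/r+Cr$. The summands are conditionally independent. So the expected conditional variance has integral at most $C^rk^d\delta/T\le C^rrk^{d-2}/T$ over $Q_k$.

*Step 2: the conditional mean.* Put $g(y)=k^de^{-k^2|y|^2/2}$, and let $A'$ be an independent copy of $A_1$. Bounding $\mathbb 1_{Q_k}(t)$ by $Ce^{-|t|^2/(2k^2)}$ gives
$$\int_{Q_k}\operatorname{Var}\Big(\frac1N\sum_je^{\mathrm it\cdot A_j}\Big)dt\le\frac C{N^2}\sum_{i,j}\big\{\mathbb Eg(A_j-A_i)-\mathbb Eg(A'-A_i)\big\}. \tag{5.4}$$
Let $\Gamma_y(x)=\mathbb E[g(A_1-y)\mid X_0=x]$. We first show that
$$\sup_y\|\Gamma_y\|_{L^1}\le Cr^C. \tag{5.5}$$

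Let $\Phi(x)$ be the value of $A_1$ along the solution of $\dot x=b(x)$ started at $x$. For large $k_0$, the map $\Phi-\mathrm{id}$ is $1/2$-Lipschitz. Since $\sigma$ is bounded, the inequalities of Gronwall and Burkholder–Davis–Gundy give
$$\mathbb E\big[|A_1-\Phi(x)|^{d+1}\,\big|\,X_0=x\big]\le C\delta^{(d+1)/2},$$
uniformly in $x$. Hence
$$\Gamma_y(x)\le C(1+k\sqrt\delta)^{d+1}\,k^d\,\big(1+k|\Phi(x)-y|\big)^{-d-1},$$
and (5.5) follows.

For $j>i$, let $u=(j-i-1)\delta$ be the gap between the two blocks. If $u\le1$, the Markov property, (B3) and (5.5) bound the summand in (5.4) by $Cr^C\min(k^d,u^{-d/2})$.

If $u>1$, consider the function $(y,x)\mapsto\mathbb E[\Gamma_y(X_1)\mid X_0=x]$, which is bounded by $Cr^C$. The summand is the difference between its integrals under the law of $(A_i,X_{(j-1)\delta-1})$ and under the product of the marginals. It is thus at most $Cr^C\beta(u-1)$.

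The diagonal terms are at most $k^d$. Altogether, (5.4) is bounded by
$$\frac{Cr^C}T\Big(\delta k^d+\int_0^1\min(k^d,u^{-d/2})\,du+1+\mathfrak b\Big)\le Cr^C\,\frac{v_d(k)}T.\qquad∎$$

*Proof of Proposition 4.3.* We approximate $\phi_{\varepsilon^2}$ by an entire function of $\varepsilon$, with an error smaller than $k^{-s}$ by a power of $k$. In the spirit of paralinearisation, we smooth the coefficients and keep the term that is linear in the remainders.

*Step 1: rescaling and notation.* For $x\in\mathbb R^d$ and real $|\varepsilon|\le\sqrt r/k\le1$, let $X$ now denote the solution on $[0,1]$ of
$$dX_u=\varepsilon\,\sigma(X_u)\,dB_u+\varepsilon^2b(X_u)\,du,\qquad X_0=x.$$
For a path $w$, put $\bar w=\int_0^1w_u\,du$ and, componentwise, $\Lambda(w)=\log\int_0^1e^{w_u}\,du$. The Fréchet derivatives of $\Lambda$ are joint cumulants under a probability measure on $[0,1]$. Those of each order $\ge1$ are therefore uniformly bounded. At a constant path, the first derivative is $w\mapsto\bar w$.

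By Brownian scaling and symmetry,
$$F(t,\varepsilon):=\int p(x)\,\mathbb Ee^{\mathrm it\cdot\Lambda(X)}\,dx=\phi_{\varepsilon^2}(t),\qquad F(t,0)=\mathcal Fp(t).$$
For a function $G(t,\varepsilon)$, write $\mathcal EG(t)=\sum_jw_jG(t,\sqrt{j\delta})-G(t,0)$. We must bound $\|\mathcal EF\|_k$. If $G(t,z)=\sum_qg_q(t)z^{2q}$ is entire in $z$, then (2.3) gives
$$|\mathcal EG(t)|\le8^r\sum_{q\ge r}|g_q(t)|\,(\kappa r/k^2)^q. \tag{5.6}$$

Call a function of $(t,\varepsilon)$ *negligible* if its norm $\|\cdot\|_k$ is at most $Cr^Ck^{-s-1/2}$ for all $|\varepsilon|\le\sqrt r/k$. Such a function contributes at most $C^rk^{-s-1/2}$ to $\|\mathcal EF\|_k$.

For a random field $Y$, write $Y=O(a)$ if $(\mathbb E|Y(x)|^\nu)^{1/\nu}\le C_\nu r^C\langle x\rangle^Ca$ for every $\nu\ge1$. For paths, $|\cdot|$ is the supremum norm. In particular, $\varepsilon=O(1/k)$.

Put
$$\ell=k^{-1+1/(2s)},\qquad a=\ell^s=k^{-s+1/2},$$
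so that $\ell\ge1/k$ and $a\le1/k$. For $g\in\{\sigma,b,p\}$, let $g^\circ=K_\ell*g$ and $g^\sharp=g-g^\circ$. Taylor's formula gives
$$\begin{gathered}|\sigma^\sharp|+\omega|p^\sharp|\le Ca,\qquad|\nabla\sigma^\sharp|+|b^\sharp|\le Ca/\ell,\qquad|\nabla b^\sharp|\le Ca/\ell^2,\\ \|\sigma^\sharp\|_{C^s}+\|\omega p^\sharp\|_{C^s}+\|b^\sharp\|_{C^{s-1}}\le C.\end{gathered} \tag{5.7}$$
Also $|\nabla^q\sigma^\circ|+|\nabla^qb^\circ|\le C_q\ell^{1-q}$ for $q\ge1$, and $\omega|\nabla^qp^\circ|\le C_q\ell^{-q}$ for $q\ge0$. Define $X^\circ$ and $F^\circ$ like $X$ and $F$, using $(\sigma^\circ,b^\circ,p^\circ)$ and the same Brownian motion.

*Step 2: the smooth part.* The solution $X^\circ$ is smooth in $(x,\varepsilon)$, and its derivatives solve the formally differentiated equations [8, Section 4.6]. We claim that every derivative of total order $q\ge1$ is $O(\ell^{1-q})$, with constants depending on $q$.

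Indeed, such a derivative solves a linear equation with the bounded coefficients $\varepsilon\nabla\sigma^\circ$ and $\varepsilon^2\nabla b^\circ$. Up to bounded factors, each forcing term is of one of two kinds. It may be an undifferentiated coefficient, which is $O(1)$. Otherwise it is a $j$-th derivative of a coefficient, applied to $j$ derivatives of $X^\circ$ of orders $q_i<q$ with $\sum_iq_i\le q$. By induction, such a term is $O(\ell^{1-j}\prod_i\ell^{1-q_i})=O(\ell^{1-q})$. The inequalities of Burkholder–Davis–Gundy and Gronwall prove the claim.

By the chain rule, the same bounds hold for $\Lambda(X^\circ)$. Consequently,
$$\Lambda(X^\circ)=x+\varepsilon\eta(x,\varepsilon),\qquad\eta(x,0)=\sigma^\circ(x)\bar B,\qquad\partial_x^\gamma\partial_\varepsilon^q\eta=O(\ell^{-q-|\gamma|}).$$
Let $J=\lceil s(2s+d+1)\rceil$, so that $J\le2r$. Define
$$a_q(x,\zeta)=\frac1{q!}\,\partial_\varepsilon^q\,\mathbb Ee^{\mathrm i\zeta\cdot\eta(x,\varepsilon)}\Big|_{\varepsilon=0},\qquad G(t,z)=\sum_{q<J}z^q\int p^\circ(x)\,e^{\mathrm it\cdot x}\,a_q(x,zt)\,dx.$$
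Apply Taylor's formula in $\varepsilon$ at fixed $\zeta$, and then put $\zeta=\varepsilon t$. On $Q_k$ this gives
$$|F^\circ(t,\varepsilon)-G(t,\varepsilon)|\le Cr^C(k\ell)^{-J}\le Cr^Ck^{-s-(d+1)/2}.$$
So $F^\circ-G$ is negligible.

Each $a_q(x,\zeta)$ is the expectation of $e^{\mathrm i\zeta\cdot\sigma^\circ(x)\bar B}$ times a random polynomial in $\zeta$ of degree at most $q$. It is therefore entire in $\zeta$. The Cauchy–Schwarz inequality gives
$$|\partial_x^\gamma a_q(x,\zeta)|\le Cr^C\langle x\rangle^C\ell^{-q-|\gamma|}e^{C|\zeta|^2},\qquad\zeta\in\mathbb C^d,\quad q<J,\quad|\gamma|\le J.$$
Integrating by parts $J$ times in $x$ when $\ell|t|>1$, we obtain, for all $z\in\mathbb C$,
$$|G(t,z)|\le Cr^C\,(1+|z|/\ell)^J\,e^{C|z|^2|t|^2}\,(1+\ell|t|)^{-J}.$$
Replace $G$ by its even part in $z$. This preserves the last bound. Since $F^\circ$ is even, $F^\circ-G$ remains negligible.

For $t\in Q_k$, put
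$$\vartheta=\frac{1+\ell|t|}{(1+\sqrt d)\,k\ell}\le1.$$
On the circle $|z|=2\sqrt r/(k\vartheta)$, both $|z|/\ell$ and $|z||t|$ are at most $C\sqrt r$. Hence $|G|\le C^r(1+\ell|t|)^{-J}$ there. Cauchy's estimates, (5.6) and $2r\ge J$ give
$$|\mathcal EG(t)|\le(C\kappa)^r\,\vartheta^{2r}\,(1+\ell|t|)^{-J}\le(C\kappa)^r(k\ell)^{-J}.$$
Therefore
$$\|\mathcal EG\|_k\le(C\kappa)^rk^{-s}. \tag{5.8}$$

*Step 3: linearisation.* We use the following rule.

> Consider $\int e^{\mathrm it\cdot x}\,\mathbb E[Ye^{\mathrm it\cdot U}]\,dx$ with $\omega Y=O(a)$ and $U=O(1/k)$. Changing $\omega Y$ by $O(a/k)$, or $U$ by $O(k^{-2})$, changes the integral by a negligible function. The same holds if $Y$ is a polynomial in $t/k$ of bounded degree whose coefficients satisfy these bounds.

The assertion on $Y$ is Lemma 5.2, since $a/k=k^{-s-1/2}$. Powers of $t/k$ are bounded on $Q_k$. The assertion on $U$ then follows from
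$$e^{\mathrm it\cdot U'}-e^{\mathrm it\cdot U}=\mathrm i\,\frac tk\cdot k(U'-U)\int_0^1e^{\mathrm it\cdot(U+\lambda(U'-U))}\,d\lambda. \tag{5.9}$$

Put $y_u=x+\varepsilon\sigma(x)B_u$, $U_0=\varepsilon\sigma(x)\bar B$ and
$$R_u=\varepsilon\int_0^u\sigma^\sharp(y_v)\,dB_v+\varepsilon^2\int_0^ub^\sharp(y_v)\,dv.$$
The usual moment bounds give $X-x=O(1/k)$ and $X-y=O(k^{-2})$. Furthermore,
$$d(X-X^\circ)=\varepsilon\big(\sigma^\circ(X)-\sigma^\circ(X^\circ)\big)dB+\varepsilon^2\big(b^\circ(X)-b^\circ(X^\circ)\big)du+\varepsilon\sigma^\sharp(X)\,dB+\varepsilon^2b^\sharp(X)\,du.$$
By (5.7) and Gronwall's inequality, $X-X^\circ=O(a/k)$. The first two terms thus integrate to $O(a/k^2)$. By (5.7) again, replacing $X$ by $y$ in the last two terms costs $O(a\ell^{-1}k^{-3}+a\ell^{-2}k^{-4})=O(a/k^2)$. Since $\Lambda$ has a bounded second derivative, we obtain
$$\Lambda(X)-\Lambda(X^\circ)=\bar R+O(a/k^2),\qquad\bar R=O(a/k),\qquad\Lambda(X^\circ)=x+U_0+O(k^{-2}).$$
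By (5.9) and the rule, $F-F^\circ$ equals, up to a negligible function,
$$\int e^{\mathrm it\cdot x}\Big\{p^\sharp(x)\,e^{-\varepsilon^2|\sigma(x)^\top t|^2/6}+p(x)\,\mathbb E\big[\mathrm it\cdot\bar R\;e^{\mathrm it\cdot U_0}\big]\Big\}\,dx. \tag{5.10}$$

We have $\bar R=\int_0^1(1-v)\,dR_v$ and $\bar B=\int_0^1(1-v)\,dB_v$. Gaussian integration by parts shows that the expectation in (5.10) equals
$$\varepsilon^2\int_0^1\mathbb E\big[P_v(x,y_v,t)\,e^{\mathrm it\cdot U_0}\big]\,dv,$$
where
$$P_v(x,y,t)=\mathrm i(1-v)\,t\cdot b^\sharp(y)-(1-v)^2\,t^\top\sigma^\sharp(y)\sigma(x)^\top t.$$
By (5.7), $\varepsilon^2P_v$ is a polynomial in $t/k$ with coefficients $O(a)$.

Fix $v$, and let $\Omega_v=\{C_1|\varepsilon B_v|\le1\}$ with $C_1=C_1(L,d)$ large. Since $\mathbb 1_{\Omega_v^c}\le C_1|\varepsilon B_v|=O(1/k)$, the rule lets us insert or remove $\mathbb 1_{\Omega_v}$.

On $\Omega_v$, the map $x\mapsto y=y_v$ is a diffeomorphism of $\mathbb R^d$. It satisfies $|x-y|\le1$ and $x-y=O(1/k)$, and its inverse has Jacobian $1+O(1/k)$. Make this change of variables for each Brownian path. The exponent becomes
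$$t\cdot(x+U_0)=t\cdot y+\varepsilon\,t\cdot\sigma(x)(\bar B-B_v).$$
We have $\omega(y)(p(x)-p(y))=O(1/k)$ and $\sigma(x)-\sigma(y)=O(1/k)$. Applying the rule in the variable $y$, we may replace $p(x)$, $\sigma(x)$ and the Jacobian by $p(y)$, $\sigma(y)$ and $1$. We then remove the indicator. All these bounds are uniform in $v$.

The vector $\bar B-B_v$ is centred Gaussian with covariance $\chi(v)I$, where $\chi(v)=\frac13-v+v^2$. Hence $F-F^\circ-H$ is negligible, where
$$H(t,\varepsilon)=\int e^{\mathrm it\cdot y}\Big\{p^\sharp(y)\,e^{-\varepsilon^2|\sigma(y)^\top t|^2/6}+\varepsilon^2p(y)\int_0^1P_v(y,y,t)\,e^{-\varepsilon^2\chi(v)|\sigma(y)^\top t|^2/2}\,dv\Big\}\,dy.$$

*Step 4: extrapolation of the linear term.* Expanding the exponentials gives $H=\sum_qH_q(t)\varepsilon^{2q}$. For $q\ge1$,
$$H_q(t)=\sum_{|\gamma|\in\{2q-1,\,2q\}}t^\gamma\,\mathcal Fg_\gamma(t).$$
The function $b^\sharp$ occurs only in the terms with $|\gamma|=2q-1$. Hölder spaces are algebras, so (5.7), (B1) and (B2) give
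$$\sum_{|\gamma|=2q}\|\omega g_\gamma\|_{C^s}+\sum_{|\gamma|=2q-1}\|\omega g_\gamma\|_{C^{s-1}}\le\frac{C^q}{q!}.$$
For $q\ge r$, Lemma 5.1 yields $\|H_q\|_k\le C^qk^{2q-s}/q!$. By (5.6) and $\kappa\le1$,
$$\|\mathcal EH\|_k\le8^rk^{-s}\sum_{q\ge r}\frac{(C\kappa r)^q}{q!}\le(8e^C\kappa)^r\,k^{-s}. \tag{5.11}$$
Since $F-G-H$ is negligible, (5.8) and (5.11) prove the proposition. ∎
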